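# Perpetual Voting: The Price of Short Dry Spells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In perpetual voting, $n$ voters take a sequence of decisions using non-empty approval ballots. Groups that agree should receive their proportional share of the decisions, and no voter should suffer a long dry spell. Under exact proportionality, dry spells of length $n-1$ are unavoidable even for yes/no questions. We determine, up to a factor of $1\pm\varepsilon$, how short dry spells can be if groups are guaranteed a fraction $\gamma<1$ of their share, minus a constant. First, if every round has at most $m$ alternatives and $n/m$ is large, the answer is $\ln(n/m)/I_m(\gamma)$ for an explicit rate $I_m$, where $I_2$ is the binary entropy. The lower bound applies to the perpetual proportionality degree of Lackner and Maly. For fixed $m$, it holds even if all ballots are known in advance. The matching rule is deterministic and online, and it also protects groups that agree in only some rounds. Second, for this stronger protection, large $n$ and no bound on the number of alternatives, the answer for deterministic online rules is $\frac n\gamma\ln\frac1{1-\gamma}$.

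## 1 Introduction

A housing cooperative that votes on one question every week has two reasons not to follow the majority each time. A faction with a third of the members may expect to get its way in about a third of the weeks. A single member may expect not to be outvoted for years on end. These expectations compete, because ending one member's losing streak can require overruling everyone else.

*Perpetual voting*, due to Lackner [13], models such repeated decisions. Lackner and Maly [14] measure the first expectation by the *perpetual proportionality degree* and the second by the *dry spell guarantee*, the number of rounds within which every voter is sure to be satisfied. For $n$ voters, Perpetual Phragmén has a guarantee of $2n-1$, Perpetual Reset of $2n-2$, and Rotating Dictator of $n$. Lackner and Maly ask for rules with better guarantees than Perpetual Reset. They also note that a guarantee below $n$ is impossible and that a guarantee of $n$ forces dictatorial behavior.

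The barrier of $n$ comes from rounds with $n$ alternatives, whereas many bodies choose among two or three. For exactly proportional rules, this makes no difference (Proposition 1). We therefore ask what becomes possible if groups receive only a fraction $\gamma<1$ of their share, up to an additive constant that does not depend on $n$. We answer this question in two settings.

First, suppose that each round has at most $m$ alternatives and that $n/m$ is large. Our main result (Theorem 2) is that the best dry spell guarantee is, up to a factor of $1\pm\varepsilon$,
$$\frac{\ln(n/m)}{I_m(\gamma)}$$
for an explicit rate $I_m$. Thus, for fixed $m$, giving up any fixed fraction of proportionality shortens dry spells from linear to logarithmic length. For example, 90% of the proportional share is compatible with a guarantee of about $3.08\ln n$ for two alternatives and $14.4\ln n$ for three, and these constants are optimal. The lower bound uses a single group with identical ballots. The matching rule guarantees average satisfaction to every group, according to the number of rounds in which it agrees.

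Secondly, we drop the bound on the number of alternatives and keep this stronger form of proportionality. For large $n$, the best guarantee is then $\frac n\gamma\ln\frac1{1-\gamma}$, again up to a factor of $1\pm\varepsilon$ (Theorem 9). In particular, every $\gamma<0.796$ is compatible with a better guarantee than that of Perpetual Reset.

#### Related work

Proportionality over time has been studied mainly through variants of justified representation [4, 5, 15]. Chandak, Goel and Peters [5] show that Perpetual Phragmén satisfies proportional justified representation (PJR). Elkind et al. [8] show that no online rule satisfies extended justified representation (EJR) for groups that agree in only some rounds. We measure a group's entitlement as these papers do. Borodin and Lueger [3] show that a rotating dictatorship satisfies PJR asymptotically, and Hazon, Schmerler and Teh [11] study proportionality on intervals of rounds for ranked ballots. We know of no earlier result that determines the best dry spell guarantee as a function of the proportionality ratio.

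*Few alternatives* are also assumed by Gafni and Golan [10], who study individual guarantees for binary decisions, and by Kozachinskiy, Shen and Steifer [12], who bound dissatisfaction when voters are rarely in conflict. These results concern a voter's total number of losses, whereas dry spells concern consecutive losses.

*Our techniques* draw on several known ideas. Exponential potentials that derandomize a random strategy go back to Erdős and Selfridge [9], and the problem of ending dry spells resembles Spencer's tenure game [16]. Proposition 3 adapts the random construction of covering codes [6]. The Cauchy–Schwarz step in Lemma 5 follows the analysis of Proportional Approval Voting in [2]. Theorem 9 uses a weighted form of the conditional utilitarian rule [1, 7], and its lower bound iterates the idea from [8] of forming groups in response to earlier decisions.

## 2 The Framework

We use the notation of [14]. Let $N=\{1,\dots,n\}$ be the set of voters. In round $t$ there is a finite set $C_t$ of alternatives, and each voter $v$ approves a non-empty set $A_t(v)\subseteq C_t$. A *$k$-decision sequence* consists of $k$ such rounds. It is *$m$-bounded* if $|C_t|\le m$ for all $t$. When the round is clear, $N(c)$ denotes the set of voters who approve $c$.

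A *choice sequence* $\bar w=(w_1,\dots,w_k)$ has one winner $w_t\in C_t$ per round. The *satisfaction* of $v$ is $\mathit{sat}(v,\bar w)=|\{t:w_t\in A_t(v)\}|$. A *perpetual voting rule* selects $w_t$ deterministically, knowing only rounds $1,\dots,t$. Our rules may depend on $n$ and $m$.

A round is *uncontroversial* if exactly one alternative is approved by all voters. A rule satisfies *independence of uncontroversial decisions* (IUD) if, whenever such a round is inserted, that alternative wins it and no other winner changes.

#### Dry Spells

**Definition 1.** A voter has a *dry spell of length $j$* if she approves none of the winners in some $j$ consecutive rounds. A rule has a *dry spell guarantee of $d$* on a class of decision sequences if all its dry spells on this class are shorter than $d$.

Consider $k$ identical rounds in which every voter approves one alternative. The axioms *apportionment lower quota* and *apportionment upper quota* [14] require that an alternative with $x$ supporters wins at least $\lfloor kx/n\rfloor$ times and at most $\lceil kx/n\rceil$ times, respectively. Perpetual Phragmén satisfies the former and Perpetual Consensus the latter. Either axiom rules out short dry spells.

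**Proposition 1.** *For $n\ge2$, every rule that satisfies apportionment lower or upper quota has a dry spell of length $n-1$ on some $2$-bounded decision sequence.*

*Proof.* For $n(n-1)$ rounds, let voter $n$ approve only $b$ and all others approve only $a$. Under either axiom, $b$ wins at most $n-1$ times. Split the rounds into $n$ blocks of length $n-1$. In one block, $b$ never wins. ∎

#### Approximate Proportionality

A group $S\subseteq N$ *agrees* in round $t$ if $\bigcap_{v\in S}A_t(v)\ne\emptyset$. Its *entitlement* is
$$\mathit{ent}(S)=\frac{|S|}{n}\cdot|\{t: S\text{ agrees in round }t\}|.$$
A *bloc* is a group whose members have identical ballots in every round.

**Definition 2.** Let $0<\gamma<1$ and $B\ge0$. A choice sequence $\bar w$ is *$(\gamma,B)$-proportional* if every non-empty group $S$ satisfies
$$\frac1{|S|}\sum_{v\in S}\mathit{sat}(v,\bar w)\ \ge\ \gamma\cdot\mathit{ent}(S)-B.$$
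It is *weakly $(\gamma,B)$-proportional* if this holds for every bloc. A rule has one of these properties on a class of decision sequences if all its outputs on the class do.

Up to changing $B$ by $1$, the weak property says that the rule has a perpetual proportionality degree of $\gamma\ell-B$ in the sense of [14].

## 3 Dry Spells with Few Alternatives

The trade-off between the two desiderata is governed by the following rate.

**Definition 3.** Let $m\ge2$ and $0<\gamma<1$. For $\beta\in[1-\frac1m,1]$, write $\tilde\beta=1-\frac{\beta}{m-1}$, so that $\tilde\beta\le\beta$. We define $I_m(\gamma)$ by
$$e^{-I_m(\gamma)}=\max_{1-1/m\le\beta\le1}\ \beta^{\gamma}\,\tilde\beta^{\,1-\gamma}.\tag{1}$$

The logarithm of the product is concave in $\beta$ and stationary at $\beta=\gamma(m-1)$. Hence, with $H(\gamma)=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$,
$$I_m(\gamma)=\begin{cases}\ln\frac m{m-1}&\text{if }\gamma\le\frac1m,\\[2pt] H(\gamma)-\gamma\ln(m-1)&\text{if }\frac1m\le\gamma\le\frac1{m-1},\\[2pt] (1-\gamma)\ln\frac{m-1}{m-2}&\text{if }\gamma\ge\frac1{m-1}.\end{cases}$$
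The last case does not occur for $m=2$. The function $I_m$ is positive and continuous. We write
$$d_\gamma(n,m)=\frac{\ln(n/m)}{I_m(\gamma)}.$$

**Theorem 2.** *Let $\gamma,\varepsilon\in(0,1)$. The following statements refer to $m$-bounded decision sequences with $n$ voters.*

1. *There are constants $B$ and $R$, depending only on $\gamma$ and $\varepsilon$, such that for all $m\ge2$ and $n\ge Rm$ some rule is $(\gamma,B)$-proportional, satisfies IUD, and has a dry spell guarantee of $(1+\varepsilon)\,d_\gamma(n,m)$.*
2. *For every $B\ge 0$ there is an $R$ such that for all $m\ge2$ and $n\ge Rm$, no weakly $(\gamma,B)$-proportional rule has a dry spell guarantee of $(1-\varepsilon)\,d_\gamma(n,m)$.*

Table 1 lists some values. Two alternatives are a special case: as $\gamma\to1$, the leading constant grows like $1/\big((1-\gamma)\ln\frac1{1-\gamma}\big)$ for $m=2$, but like a multiple of $1/(1-\gamma)$ for $m\ge3$.

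| Alternatives | $\gamma=0.5$ | $\gamma=0.75$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|---|
| $m=2$ | $1.44\ln n$ | $1.78\ln n$ | $3.08\ln n$ | $17.9\ln n$ |
| $m=3$ | $2.89\ln n$ | $5.77\ln n$ | $14.4\ln n$ | $144\ln n$ |
| $m=10$ | $17.0\ln n$ | $34.0\ln n$ | $84.9\ln n$ | $849\ln n$ |
| unbounded | $1.39\,n$ | $1.85\,n$ | $2.56\,n$ | $4.65\,n$ |

*Table 1: Leading terms of the optimal dry spell guarantee for $(\gamma,B)$-proportional rules, with rounded constants (Theorems 2 and 9).*

### 3.1 Lower Bounds

In both of our constructions, a large bloc always approves the same alternative $a$, which must therefore win about a $\gamma$-fraction of the rounds. The other voters are arranged so that the remaining rounds do not suffice to satisfy them all. For fixed $m$, one decision sequence defeats all choice sequences at once, so knowing the future does not help.

**Proposition 3.** *Fix $m\ge2$, $\gamma,\varepsilon\in(0,1)$ and $B\ge0$. Let $n$ be sufficiently large and $k=\lceil(1-\varepsilon)\ln n/I_m(\gamma)\rceil$. There is an $m$-bounded $k$-decision sequence on which every weakly $(\gamma,B)$-proportional choice sequence leaves some voter unsatisfied in all $k$ rounds.*

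*Proof.* Write $I=I_m(\gamma)$ and let $\beta$ attain the maximum in (1). Then $\beta\ge\tilde\beta>0$. Every round has the same $m$ alternatives, one of which is $a$.

Let $u=\lceil n/k\rceil$. A bloc of $n-u$ voters always approves only $a$. Its entitlement is $k-ku/n\ge k-2$, since $k\le n$ for large $n$. Call a choice sequence *admissible* if it selects $a$ at least $\gamma k-B-2$ times. Whatever the other ballots are, every weakly $(\gamma,B)$-proportional choice sequence is admissible.

Each of the other $u$ voters approves one alternative per round, drawn independently. It is $a$ with probability $1-\beta$ and each other alternative with probability $\beta/(m-1)$. Fix an admissible choice sequence that selects $a$ exactly $s$ times. A given random voter is never satisfied with probability
$$\beta^s\tilde\beta^{\,k-s}=(\beta/\tilde\beta)^{s-\gamma k}\,e^{-Ik}\ \ge\ K n^{\varepsilon-1},\qquad\text{where }K=(\tilde\beta/\beta)^{B+2}e^{-I}.$$
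Hence the probability that each of the $u$ voters is satisfied at least once is at most $\exp(-Kn^{\varepsilon}/k)$.

There are at most $m^k$ admissible sequences. Since $k=O(\ln n)$, we have $m^k\exp(-Kn^\varepsilon/k)<1$ for large $n$. So for some outcome of the random ballots, every admissible sequence leaves a voter unsatisfied throughout. ∎

If $\gamma\le1/m$, then $\beta=\tilde\beta$ and the proof works for all choice sequences, proportional or not. Thus, for fixed $m$, a $1/m$-fraction of proportionality costs nothing in the leading term. For growing $m$ we use an adaptive construction.

**Proposition 4.** *For all $\gamma,\varepsilon\in(0,1)$ and $B\ge0$ there is an $R$ with the following property. If $m\ge1+1/\gamma$ and $n\ge Rm$, then every rule that is weakly $(\gamma,B)$-proportional on $m$-bounded sequences has a dry spell of length at least $(1-\varepsilon)d_\gamma(n,m)$ on one of them.*

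The proof is in Appendix A. Proposition 3 covers the finitely many $m<1+1/\gamma$, so the second part of Theorem 2 follows.

### 3.2 A Rule that Matches the Lower Bounds

Our rule keeps two potentials, one for proportionality and one for dry spells. Besides $\gamma$, it has the following parameters:

- numbers $\delta\in(0,1)$, $z>1$ and $\lambda>0$;
- a non-decreasing function $g:\{0,\dots,n\}\to[0,1]$ with $g(0)=0<g(1)$ and $g(n)=1$.

We put
$$\kappa=\frac{\gamma}{1-\gamma\delta},\qquad \gamma^+=\kappa(1+\delta)+\delta,\qquad q=1-\gamma^+-\delta.$$
As $\delta\to0$, we have $\gamma^+\to\gamma$ and $q\to1-\gamma$. We always take $\delta$ small enough that $q>0$.

**Perpetual Credit.** Each voter has a *need* $y(v)>0$, initially $\delta/2$. We call $1/y(v)$ her *credit*. She also has an *age*, initially $0$, which is reset to $0$ when she is satisfied and otherwise grows by $1$. Let $U_j$ be the set of voters of age at least $j$. The potentials are
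$$\Phi=\frac1n\sum_{v\in N}y(v)\qquad\text{and}\qquad\Psi=\sum_{j\ge0}z^j\,g(|U_j|).$$
In each round, the rule computes
$$\alpha(v)=\frac{y(v)^2}{1+y(v)},\qquad \mathit{sc}(c)=\sum_{v\in N(c)}\alpha(v),\qquad \tau(v)=\max_{c\in A_t(v)}\mathit{sc}(c),\qquad p(v)=\frac{\kappa(1+y(v))}{n},$$
and raises every need to $\hat y(v)=y(v)+p(v)\tau(v)$. If $c$ wins, its supporters gain one unit of credit. That is, the new needs are
$$y'(v)=\begin{cases}\hat y(v)/(1+\hat y(v))&\text{if }v\in N(c),\\ \hat y(v)&\text{otherwise.}\end{cases}$$
Let $\Phi'(c)$ and $\Psi'(c)$ be the potentials that result if $c$ wins. The rule selects an alternative that minimizes $\Phi'(c)+\lambda\Psi'(c)$, using a fixed tie-breaking order. The one exception is an uncontroversial round. There, it selects the unanimously approved alternative and leaves all needs and ages unchanged.

The exception gives IUD. An uncontroversial round adds $1$ to every satisfaction, adds at most $1$ to every entitlement, and is part of no dry spell. It therefore suffices to analyze sequences without such rounds, and we do so from now on.

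**Lemma 5.** *If $\Phi\le\delta$ at the start of every round, then the output of Perpetual Credit is $(\gamma,2/\delta)$-proportional.*

*Proof.* Let $e(v)=1/y(v)-1/\hat y(v)>0$ be the credit that $v$ loses when her need is raised. Her credit starts at $2/\delta$, grows by $1$ whenever she is satisfied, and stays positive. So her satisfaction is at least the sum of her losses $e(v)$ over all rounds, minus $2/\delta$.

A direct calculation gives
$$\frac1{e(v)}=\frac{y(v)\hat y(v)}{p(v)\tau(v)}=\frac n\kappa\cdot\frac{\alpha(v)}{\tau(v)}+y(v).$$
If $S$ agrees in the current round, then $\tau(v)\ge\sum_{v'\in S}\alpha(v')$ for all $v\in S$. Therefore
$$\sum_{v\in S}\frac1{e(v)}\le\frac n\kappa+n\Phi\le\frac n\kappa+n\delta=\frac n\gamma .$$
By the Cauchy–Schwarz inequality, $\sum_{v\in S}e(v)\ge\gamma|S|^2/n$. Summing over the rounds in which $S$ agrees and dividing by $|S|$ proves the claim. ∎

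To show that a good alternative always exists, we exhibit a lottery over alternatives that is good in expectation. Lotteries occur only in the analysis. Let $\tau^*=\max_c\mathit{sc}(c)$.

**Definition 4.** A lottery is *safe* if
$$\mathbb E[\mathit{sc}(c)]\ge\sum_{v\in N}p(v)\tau(v)+\delta\tau^*.$$
It is *$\rho$-contracting* if
$$\mathbb E\Big[\sum_{j\ge0}z^jg(|U_j\setminus N(c)|)\Big]\le\rho\,\Psi.$$

If $\Phi\le\delta$, then $\sum_vp(v)+\delta=\kappa(1+\Phi)+\delta\le\gamma^+$. In that case, every lottery that puts probability at least $\gamma^+$ on an alternative of score $\tau^*$ is safe.

**Lemma 6.** *Let $0<\rho<1/z$ and*
$$\lambda=\min\Big\{\frac{\delta^3}{32m},\ \frac{\delta(1-z\rho)}4\Big\}.$$
*Assume that in every round there is a set of at most $m$ alternatives such that each voter approves one of them. Assume also that every round that starts with $\Phi\le\delta$ admits a safe and $\rho$-contracting lottery. Then the output of Perpetual Credit is $(\gamma,2/\delta)$-proportional, and the length $j$ of every dry spell satisfies*
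$$g(1)\,(1+z+\dots+z^j)\le\delta/\lambda.\tag{2}$$

*Proof.* We show by induction that $\Phi+\lambda\Psi\le\delta$ at all times. Initially, this quantity is $\delta/2+\lambda\le\delta$.

Consider a round that starts with $\Phi+\lambda\Psi\le\delta$, and draw $c$ from a safe and $\rho$-contracting lottery. For a supporter $v$ of $c$, we have $\hat y(v)-y'(v)=\hat y(v)^2/(1+\hat y(v))\ge\alpha(v)$. Hence
$$n\Phi'(c)\le n\Phi+\sum_vp(v)\tau(v)-\mathit{sc}(c),$$
and safety gives $\mathbb E[\Phi'(c)]\le\Phi-\delta\tau^*/n$. By the first assumption and the convexity of $y^2/(1+y)$,
$$\tau^*\ge\frac1m\sum_v\alpha(v)\ge\frac nm\cdot\frac{\Phi^2}{1+\Phi}\ge\frac{n\Phi^2}{2m}.$$

After the round, the voters of age at least $j+1$ are exactly those in $U_j\setminus N(c)$. Since $g(n)=1$, this gives $\mathbb E[\Psi'(c)]\le1+z\rho\Psi$. Altogether,
$$\mathbb E[\Phi'(c)+\lambda\Psi'(c)]\ \le\ \Phi+\lambda\Psi+\lambda-\frac{\delta\Phi^2}{2m}-(1-z\rho)\lambda\Psi .$$
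If $\Phi\ge\delta/4$ or $\lambda\Psi\ge\delta/4$, then one of the two subtracted terms is at least $\lambda$. Otherwise, $\Phi+\lambda\Psi+\lambda\le3\delta/4$. In both cases the expectation is at most $\delta$, and so is the minimum that the rule selects. This completes the induction.

Proportionality now follows from Lemma 5. At the end of a dry spell of length $j$, the sets $U_0,\dots,U_j$ are non-empty, so (2) follows from $\Psi\le\delta/\lambda$. ∎

It remains to choose $g$. The rate in (1) is a geometric mean, whereas expectations are arithmetic means. We bridge this gap by letting $g$ be a very small power.

**Proposition 7.** *Fix $m\ge2$ and $\gamma,\varepsilon\in(0,1)$. There is a $B$ such that, for all sufficiently large $n$ and suitable parameters, Perpetual Credit is $(\gamma,B)$-proportional and has a dry spell guarantee of $(1+\varepsilon)d_\gamma(n,m)$ on $m$-bounded sequences.*

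*Proof.* Let $J=I_m(\gamma)/(1+\varepsilon/2)$. By continuity, we can choose $\delta$ with $I_m(\gamma^+)>J$. For $\eta\in(0,1]$, define
$$\rho(\eta)=\max_{1-1/m\le\beta\le1}\big(\gamma^+\beta^\eta+(1-\gamma^+)\tilde\beta^{\,\eta}\big).$$
As $\eta\downarrow0$, the power mean $(\gamma^+\beta^\eta+(1-\gamma^+)\tilde\beta^{\,\eta})^{1/\eta}$ decreases to the geometric mean $\beta^{\gamma^+}\tilde\beta^{\,1-\gamma^+}$. All these functions are continuous in $\beta$, so the convergence is uniform by Dini's theorem. Thus $\rho(\eta)^{1/\eta}\to e^{-I_m(\gamma^+)}<e^{-J}$. Fix $\eta$ with $\rho:=\rho(\eta)<e^{-\eta J}$, and set
$$z=e^{\eta J},\qquad g(u)=(u/n)^\eta .$$
Then $z\rho<1$. Take $\lambda$ as in Lemma 6. None of $\delta,\eta,z,\lambda$ depends on $n$.

Consider a round with $\Phi\le\delta$. For the non-empty sets $U_j$, the numbers $\pi_j=z^jg(|U_j|)/\Psi$ sum to $1$. Define
$$b(c)=\sum_j\pi_j\frac{|U_j\setminus N(c)|}{|U_j|}.$$
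Since $x^\eta$ is concave,
$$\sum_jz^jg(|U_j\setminus N(c)|)=\Psi\sum_j\pi_j\Big(\frac{|U_j\setminus N(c)|}{|U_j|}\Big)^{\eta}\le\Psi\,b(c)^\eta .$$
Since every voter approves some alternative, $\sum_c(1-b(c))\ge1$.

Let $c^*$ be an alternative of score $\tau^*$, and let $\beta=b(c^*)$. We distinguish two cases.

- If $\beta\le1-1/m$, the lottery selects $c^*$ with probability $1$. Evaluating the expression that defines $\rho$ at $1-1/m$ shows that $\beta^\eta\le(1-1/m)^\eta\le\rho$.
- If $\beta>1-1/m$, the values $1-b(c)$ of the at most $m-1$ other alternatives sum to at least $\beta$. So some $c'$ has $b(c')\le\tilde\beta$. The lottery selects $c^*$ with probability $\gamma^+$ and $c'$ otherwise.

In both cases the lottery is safe and $\rho$-contracting. Lemma 6 gives proportionality with $B=2/\delta$. By (2), a dry spell of length $j$ satisfies $e^{\eta Jj}\le n^\eta\delta/\lambda$. Hence
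$$j\le(1+\varepsilon/2)\frac{\ln n}{I_m(\gamma)}+O(1),$$
which is less than $(1+\varepsilon)d_\gamma(n,m)$ for large $n$. ∎

For large $m$, a shifted linear function $g$ gives constants that do not depend on $m$.

**Proposition 8.** *For all $\gamma,\varepsilon\in(0,1)$ there are $m_0$, $B$ and $R$ such that, for all $m\ge m_0$, all $n\ge Rm$ and suitable parameters, Perpetual Credit is $(\gamma,B)$-proportional and has a dry spell guarantee of $(1+\varepsilon)d_\gamma(n,m)$ on $m$-bounded sequences.*

The proof is in Appendix A. We apply Proposition 7 to the finitely many $m<m_0$ and take the largest of the resulting constants. This proves the first part of Theorem 2.

## 4 Dry Spells with Arbitrarily Many Alternatives

We now return to the unrestricted model of [14], where no guarantee below $n$ is possible. Let
$$L(\gamma)=\frac1\gamma\ln\frac1{1-\gamma}.$$
This function increases from $1$ to $\infty$ on $(0,1)$.

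**Theorem 9.** *Let $\gamma,\varepsilon\in(0,1)$. The following statements refer to all decision sequences with $n$ voters.*

1. *There is a $B$ such that, for all sufficiently large $n$, some rule is $(\gamma,B)$-proportional, satisfies IUD, and has a dry spell guarantee of $(1+\varepsilon)L(\gamma)n$.*
2. *For every $B\ge0$ and all sufficiently large $n$, no $(\gamma,B)$-proportional rule has a dry spell guarantee of $(1-\varepsilon)L(\gamma)n$. This remains true if, as in EJR, only one member of each group $S$ has to reach satisfaction $\gamma\cdot\mathit{ent}(S)-B$.*

The proof is in Appendix B. The constant arises as follows. Once a fraction $x$ of the voters has been satisfied, these voters can form groups and claim a $\gamma x$-fraction of the coming rounds. The others disagree with each other and must be served one at a time. This takes $n\int_0^1\frac{dx}{1-\gamma x}=L(\gamma)n$ rounds. Unlike the lower bounds of Section 3, the argument needs groups that agree in only some rounds, and we do not claim it for weak proportionality.

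For a guarantee of $rn$ with $r>1$, the threshold for $\gamma$ is thus the positive solution of $\gamma=1-e^{-r\gamma}$. It is about $0.583$ for $r=1.5$. It is about $0.797$ for $r=2$, which corresponds to the guarantees of Perpetual Reset and Perpetual Phragmén. The threshold tends to $0$ as $r\to1$. This is a quantitative counterpart of the result in [14] that a guarantee of $n$ forces dictatorial rounds.

## 5 Discussion

Our first question was how short dry spells can be when there are few alternatives. For fixed $m$ and $\gamma<1$, they can be logarithmic in $n$, and we found the optimal leading constant. This constant is the same whether we protect only blocs or all agreeing groups, and whether or not the future is known.

The second question concerned the unrestricted model. For large $n$, every guarantee $rn$ with $r>1$ is compatible with a constant fraction of proportionality for all agreeing groups. No fixed $r$ allows this fraction to approach $1$.

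Several questions remain open. We have not determined the leading constant when $m$ is a fixed fraction of $n$. Our additive constant $B$ grows as $\varepsilon\to0$, and we have not tried to optimize it, which would matter for small electorates. Finally, Perpetual Credit compares alternatives through a non-linear potential. It would be interesting to know whether a weighted approval method in the sense of [14] can attain the rate $I_m(\gamma)$.

## A Proof Details from Section 3

**Proof of Proposition 4.** Since $m\ge1+1/\gamma$, we have $m\ge3$ and $I_m(\gamma)=(1-\gamma)\mu$, where $\mu=\ln\frac{m-1}{m-2}<1$. Let $\xi=\varepsilon(1-\gamma)$ and $k=\lceil(1-\varepsilon)d_\gamma(n,m)\rceil$.

We construct $k$ rounds with $m$ alternatives, one of which is $a$. A bloc of $n-\lfloor\xi n\rfloor$ voters always approves only $a$. Every other voter approves a single alternative different from $a$. In each round, let $u$ be the number of these other voters who have never been satisfied. We distribute these $u$ voters as evenly as possible over the $m-1$ alternatives different from $a$.

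If $a$ wins, $u$ does not change. Otherwise, $u$ decreases by at most
$$\Big\lceil\frac u{m-1}\Big\rceil\le\frac{u+m-2}{m-1},$$
so $u+m-2$ is multiplied by a factor of at least $e^{-\mu}$. Initially, $u+m-2\ge\xi n$. If $a$ loses $s$ of the $k$ rounds, then at the end
$$u+m-2\ge\xi n\,e^{-s\mu}.\tag{3}$$

The bloc has entitlement at least $(1-\xi)k$. Weak proportionality gives
$$s\le k-\gamma(1-\xi)k+B\le(1+\varepsilon)(1-\gamma)k+B\le(1-\varepsilon^2)(1-\gamma)\,d_\gamma(n,m)+B+2.$$
Hence $s\mu\le(1-\varepsilon^2)\ln(n/m)+B+2$. Choose $R$ with $\varepsilon^2\ln R\ge B+2+\ln(1/\xi)$. Then $s\mu\le\ln(\xi n/m)$, and (3) yields $u\ge2$. So some voter has a dry spell of length $k$. ∎

**Proof of Proposition 8.** Choose $\delta$ so small that $(1-\delta)q\ge(1-\gamma)/(1+\varepsilon/2)$. Assume $n\ge m$, and set
$$g(u)=\frac{u+\delta m}{n+\delta m}\ \text{ for }u\ge1,\qquad g(0)=0,\qquad\rho=1-\frac qm,\qquad z=e^{(1-\delta)q/m}.$$

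Consider a round with $\Phi\le\delta$. We use the lottery that selects

- with probability $\gamma^+$, an alternative of score $\tau^*$;
- with probability $\delta$, an alternative approved by a voter of maximum age;
- with probability $q$, a uniformly random alternative.

This lottery is safe. Let $U_j$ be non-empty and $u=|U_j|$. A voter of maximum age belongs to $U_j$, and every voter approves a uniformly random alternative with probability at least $1/m$. Therefore
$$\mathbb E\big[|U_j\setminus N(c)|+\delta m\big]\le u-\frac{qu}m-\delta+\delta m\le\Big(1-\frac qm\Big)(u+\delta m).$$
The inequality $g(u')\le(u'+\delta m)/(n+\delta m)$ holds for all $u'\ge0$, so the lottery is $\rho$-contracting.

We have $z\rho\le e^{-\delta q/m}$, and hence $1-z\rho\ge\delta q/(2m)$. So Lemma 6 applies, and its $\lambda$ is at least $K/m$ for a constant $K>0$ that depends only on $\gamma$ and $\varepsilon$. The rule is $(\gamma,2/\delta)$-proportional.

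Since $z-1\le2/m$ and $g(1)\ge\delta m/(2n)$, inequality (2) gives
$$z^{j+1}-1\le\frac{(z-1)\,\delta}{\lambda\,g(1)}\le\frac{4n}{Km}$$
for every dry spell of length $j$. With $K'=\ln(1+4/K)$, it follows that
$$j<\frac{m\,(\ln(n/m)+K')}{(1-\delta)q}\le\Big(1+\frac\varepsilon2\Big)\frac{m\,(\ln(n/m)+K')}{1-\gamma}.$$
For $m\ge1+1/\gamma$, the inequality $\ln\frac{m-1}{m-2}\le\frac1{m-2}$ gives
$$d_\gamma(n,m)\ge\frac{(m-2)\ln(n/m)}{1-\gamma}.$$
Hence $j<(1+\varepsilon)d_\gamma(n,m)$ once $m$ and $n/m$ exceed constants that depend only on $\gamma$ and $\varepsilon$. ∎

## B Proof Details from Section 4

**Proof of Theorem 9, part 1.** We use Perpetual Credit. The first assumption of Lemma 6 always holds with $m=n$, since we may pick one approved alternative per voter. For $1\le u\le n$, let $P_u=q+\delta+\gamma u/n$. Set
$$g(u)=\prod_{i=u+1}^n\Big(1-\frac\delta{P_i}\Big)\ \text{ for }u\ge1,\qquad g(0)=0,\qquad\rho=1-\delta,\qquad z=e^\delta.$$
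Then $z\rho<1$, and $g(u)-g(u-1)\ge\delta g(u)/P_u$ for all $u\ge1$.

Consider a round with $\Phi\le\delta$. We use the lottery that selects

- for each voter $v$, with probability $p(v)$, an alternative in $A_t(v)$ of score $\tau(v)$;
- with probability $\delta$, an alternative of score $\tau^*$;
- with the remaining probability, which is at least $1-\gamma^+=q+\delta$, an alternative approved by a voter of maximum age.

This lottery is safe by definition. Let $U_j$ be non-empty and $u=|U_j|$. Since $p(v)\ge\gamma/n$ for all $v$, the winner is approved by a member of $U_j$ with probability at least $P_u$. Therefore
$$\mathbb E\big[g(|U_j\setminus N(c)|)\big]\le g(u)-P_u\big(g(u)-g(u-1)\big)\le(1-\delta)g(u).$$
So the lottery is $\rho$-contracting, and Lemma 6 shows that the rule is $(\gamma,2/\delta)$-proportional.

For fixed $\delta$ we have $\delta/\lambda=O(n)$. Moreover,
$$\ln\frac1{g(1)}\le\sum_{i=1}^n\frac{\delta}{P_i-\delta}\le\delta n\int_0^1\frac{dx}{q+\gamma x}=\frac{\delta n}\gamma\ln\Big(1+\frac\gamma q\Big).$$
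By (2), every dry spell has length at most $\frac n\gamma\ln(1+\frac\gamma q)+O(\ln n)$. As $\delta\to0$, the coefficient of $n$ tends to $L(\gamma)$. Choosing first $\delta$ small and then $n$ large proves the claim. ∎

**Proof of Theorem 9, part 2.** Consider a rule under which every non-empty group $S$ always has a member with satisfaction at least $\gamma\cdot\mathit{ent}(S)-B$.

Fix $r$ with $(1-\varepsilon)L(\gamma)<r<L(\gamma)$. Then $(1-e^{-\gamma r})/\gamma<1$. So we can choose an integer $P$ such that $h=r/P$ satisfies $h<\gamma$ and
$$\frac{1+3h}{\gamma}\big(1-(1-\gamma h)^P\big)<1.\tag{4}$$
Define increasing group sizes by $\sigma_0=1$ and $\sigma_i=\lceil2(B+P\sigma_{i-1})/h^2\rceil$. Let $T=\lfloor hn\rfloor$, and let $n$ be so large that $\sigma_P\le hn$ and $T\ge hn/2$.

We construct $P$ phases of $T$ rounds each, such that no alternative in phase $i$ has more than $\sigma_i$ supporters. Let $x_in$ be the number of voters who are satisfied at least once in the first $i$ phases, so $x_0=0$.

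Before phase $i$, the total satisfaction of all voters is at most $PT\sigma_{i-1}\le hn\cdot P\sigma_{i-1}$. Hence at most $hn$ voters have satisfaction greater than $P\sigma_{i-1}$. From the voters with satisfaction between $1$ and $P\sigma_{i-1}$, we form as many disjoint groups of size $\sigma_i$ as possible. These groups contain at least $(x_{i-1}-2h)n$ voters in total. Throughout phase $i$, each group approves only an alternative of its own, and so does each voter outside the groups.

At the end of the phase, each group has entitlement at least $\sigma_iT/n$. We apply the rule's guarantee to the decision sequence that ends here. Since no member entered the phase with satisfaction above $P\sigma_{i-1}$, the group's alternative wins at least
$$\gamma\frac{\sigma_iT}n-B-P\sigma_{i-1}\ \ge\ (\gamma-h)\frac{\sigma_iT}{n}$$
rounds of the phase. Here we used $B+P\sigma_{i-1}\le h^2\sigma_i/2\le h\sigma_iT/n$. Together, the groups therefore win at least
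$$(\gamma-h)(x_{i-1}-2h)T\ \ge\ (\gamma x_{i-1}-3h)T$$
rounds.

In these rounds no voter is satisfied for the first time, and in every other round at most one is. Hence
$$x_i\le x_{i-1}+h(1+3h-\gamma x_{i-1})=(1-\gamma h)x_{i-1}+h(1+3h).$$
By induction, $x_P$ is at most the left-hand side of (4), so $x_P<1$. Some voter is therefore unsatisfied in all $PT\ge rn-P$ rounds. For large $n$, this is at least $(1-\varepsilon)L(\gamma)n$. ∎
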